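\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bet}{\bm{\eta}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{Cause-Effect Identifiability via the QPE Residual:\\
A Short Proof of the Wronskian Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quantile Partial Effect (QPE) is the derivative of a conditional quantile
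with respect to a covariate. The main theorem of Chen, Sun and Du tests whether
the QPE lies in a given finite linear span by the vanishing of a Wronskian built
from the joint density. We give a short, self-contained proof. When the
Wronskian vanishes, the density-weighted residual of the QPE is an affine
function of the conditional distribution function. It tends to zero in both
tails, so it is zero. The argument needs no Stein identity, no uniqueness lemma
for a PDE, and no cited theorem on Wronskians. We prove the forward implication
as stated. The converse is false as printed, which we show by a smooth
counterexample. We prove it under the printed hypotheses for analytic models,
and without analyticity when the auxiliary Wronskian has no zero. For smooth
models we also find the exact nondegeneracy condition for the converse at a
given covariate value.
\end{abstract}

\section{Introduction}

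Conditional independences determine a causal graph only up to Markov
equivalence, so telling cause from effect requires a restriction on the model.
Functional Causal Models restrict the mechanism. Examples are Additive Noise
Models (ANM) \citep{Hoyer2008}, post-nonlinear models \citep{Zhang2009} and
Heteroscedastic Noise Models (HNM) \citep{Immer2023}. \citet{Xi2025} described
all three by a causal velocity, which the continuity equation ties to the score
function.

\citet{Chen2026a} recognized this velocity as the Quantile Partial Effect (QPE),
a feature of the observational distribution. Their main result,
\emph{Identifiability of QPE in Finite Linear Span} (their Theorem~3.6), says
that a certain Wronskian vanishes if the QPE lies in the span of known basis
functions, and gives three conditions for the converse. Their proof of the
converse cites the Peano--B\^ocher theorem, integrates once, finds the constant
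by a conditional expectation and Stein's identity, and ends with a separately
proved uniqueness lemma for a PDE. Later work builds on this framework
\citep{Chen2026b}, but we know of no other proof of the theorem.

This work proves the criterion (Theorem~\ref{thm:main}) from one identity for a
weighted residual (Lemma~\ref{lem:identity}). Integrating the identity twice
shows that the residual is $aF+b$, where $F$ is the conditional distribution
function, and the two tails give $a=b=0$. The whole proof is in
Section~\ref{sec:main}, including the classical step on Wronskians.

The statement needs one correction. The printed converse asks an auxiliary
Wronskian to be nonzero at \emph{some} point, whereas the criterion of
\citet{Bocher1901} asks for this at \emph{every} point. One point suffices for
analytic models but not for smooth ones (Example~\ref{ex:plateau}), so the
literal statement cannot be proved. Theorem~\ref{thm:main} covers both the
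analytic reading and B\^ocher's. Section~\ref{sec:sharp}, which the proof does
not use, shows exactly how far the hypothesis can be weakened.

\section{Preliminaries}

\paragraph{Notation and General Assumptions}
Let $\bX$ take values in $\R^d$ and $Y$ in $\R$. Write $p$, $F$ and $Q$ for the
conditional density, distribution function and quantile function of $Y$ given
$\bX=\bx$. Fix a coordinate $i$ and basis functions
$\bphi=(\phi_1,\dots,\phi_k)$ of $y$. We abbreviate $\partial_{x_i}$ to
$\partial_i$. Primes and superscripts $(m)$ denote derivatives in $y$, and
``$\equiv0$'' means zero for all $y$. We assume that $p_{\bX,Y}>0$, that
$p_{\bX,Y}$ and $\bphi$ are $C^{k+2}$, and that $p_{\bX}$ and $F$ are $C^1$.
These are the orders of differentiation used in the original statement and
proof.

\paragraph{Quantile Partial Effect and Wronskians}
The $i$-th component of the QPE is
$\psi(y\mid\bx)=\partial_iQ(\tau\mid\bx)$, evaluated at $\tau=F(y\mid\bx)$. At a
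given $\bx$, we write $\psi\in\spn(\bphi)$ if $\psi=\bc\cdot\bphi$ for some
$\bc\in\R^k$ independent of $y$. ANMs have this property with $\bphi=(1)$, and
HNMs with $\bphi=(1,y)$. Put
\[
s=\partial_i\partial_y\log p_{\bX,Y},\qquad
\bet=\big(\bphi\,\partial_y\log p_{\bX,Y}+\bphi'\big)' .
\]
The Wronskian $W(f_1,\dots,f_n)$ is the determinant whose $j$-th column is
$(f_j,f_j',\dots,f_j^{(n-1)})$.

\paragraph{The Original Statement}
\citet{Chen2026a} assert, for each $i$ and $\bx$, that $\psi\in\spn(\bphi)$
implies $W(s,\bet)\equiv0$, and that the converse holds when
\begin{itemize}
\item[\textbf{(i)}] $\eta_1,\dots,\eta_k$ are linearly independent functions of $y$;
\item[\textbf{(ii)}] $W(\bet)\ne0$ at some $y$;
\item[\textbf{(iii)}] $p\,\bphi\to0$ as $y\to\pm\infty$.
\end{itemize}
Condition (i) follows from (ii), so we drop it. Their proof also uses the tail
limit
\begin{equation}
\partial_iF\to0\quad\text{as }y\to\pm\infty, \tag{T}\label{eq:tail}
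\end{equation}
which they obtain by exchanging a limit and a derivative. This exchange can fail
(Example~\ref{ex:tail}). We therefore state \eqref{eq:tail} explicitly for the
converse at a single $\bx$, and prove it when the hypotheses hold for all $\bx$.

\section{QPE Residual for Cause-Effect Identifiability}
\label{sec:main}

\subsection{Definition of the Residual and Its Identity}

\begin{definition}[QPE Residual]
For $\bc\in\R^k$, let $h_{\bc}=p\,(\bc\cdot\bphi-\psi)$.
\end{definition}

\begin{lemma}[Residual Identity]
\label{lem:identity}
$h_{\bc}=\partial_iF+p\,\bc\cdot\bphi$\quad and\quad
$(h_{\bc}'/p)'=s+\bc\cdot\bet$.
\end{lemma}

\begin{proof}
Differentiating $F(Q(\tau\mid\bx)\mid\bx)=\tau$ in $x_i$ gives
$\partial_iF+p\,\psi=0$, which is the first formula. Since
$(\partial_iF)'=\partial_ip$, we get
$h_{\bc}'/p=\partial_i\log p+\bc\cdot(\bphi\,\partial_y\log p+\bphi')$.
Differentiate in $y$, noting that $\log p-\log p_{\bX,Y}$ does not depend on $y$.
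\end{proof}

\subsection{The Wronskian Criterion}

We replace (ii) by the following condition.
\begin{itemize}
\item[\textbf{(ii$'$)}] Either $W(\bet)\neq0$ at every $y$, or (ii) holds and
$s,\bet$ are real-analytic in $y$.
\end{itemize}
If $p_{\bX,Y}$ and $\bphi$ are analytic, (ii$'$) is the same as (ii).

\begin{theorem}[Wronskian Criterion]
\label{thm:main}
\leavevmode
\begin{itemize}
\item[\textup{\textbf{(a)}}] At any $\bx$, $\psi\in\spn(\bphi)$ implies
$W(s,\bet)\equiv0$.
\item[\textup{\textbf{(b)}}] The converse holds at any $\bx$ where
\textup{(ii$'$)}, \textup{(iii)} and \eqref{eq:tail} hold.
\item[\textup{\textbf{(c)}}] If $W(s,\bet)\equiv0$, \textup{(ii$'$)} and
\textup{(iii)} hold at every $\bx$, then so does \eqref{eq:tail}. Hence
$\psi\in\spn(\bphi)$ at every $\bx$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
If $\psi=\bc\cdot\bphi$, then $h_{\bc}\equiv0$. So $s+\bc\cdot\bet\equiv0$ by
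Lemma~\ref{lem:identity}, and the columns of $W(s,\bet)$ are dependent.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
\emph{Step 1: the coefficients.} Let $I$ be a maximal open interval on which
$W(\bet)\ne0$. At each $y\in I$, the columns of $W(s,\bet)$ are dependent and
the last $k$ are independent. So there is $\bc(y)\in\R^k$ with
\begin{equation}
s^{(m)}+\bc(y)\cdot\bet^{(m)}=0,\qquad m=0,\dots,k. \label{eq:system}
\end{equation}
The equations with $m<k$ have determinant $W(\bet)$, so $\bc(y)$ is $C^1$ by
Cramer's rule. Differentiating equation $m$ and subtracting equation $m+1$
leaves $\bc'\cdot\bet^{(m)}=0$ for all $m<k$. Hence $\bc$ is constant on $I$. By
(ii$'$), either $I=\R$ or $s+\bc\cdot\bet$ is analytic. In both cases
$s+\bc\cdot\bet\equiv0$.

\emph{Step 2: the residual.} By Lemma~\ref{lem:identity}, $h_{\bc}'/p$ is a
constant $a$. Since $F'=p$,
\begin{equation}
h_{\bc}=aF+b \label{eq:affine}
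\end{equation}
for a constant $b$. By (iii) and \eqref{eq:tail}, the left side tends to $0$ in
both tails, where $F$ tends to $0$ and to $1$. Thus $a=b=0$ and
$\psi=\bc\cdot\bphi$.
\end{proof}

This completes the counterpart of the original proof. Part (c) supplies the
exchange of limits that the original takes for granted.

\begin{proof}[Proof of \textup{(c)}]
Equation~\eqref{eq:affine} was derived without \eqref{eq:tail}, so it holds at
every $\bx$. Near any $\bx_0$, Cramer's rule at a point $y$ given by (ii) shows
that $\bc$ is continuous in $\bx$. Hence so are $a=h_{\bc}'/p$ and
$b=h_{\bc}-aF$. By (iii), the two tail limits of $\partial_iF$ are $b$ and $a+b$.

Suppose one of these limits is nonzero somewhere, and let $y_m=\pm m$ run into
that tail. Vary only $t=x_i$. By continuity, the limit exceeds some
$\varepsilon>0$ in absolute value for $t$ in a closed interval $J$ of positive
length. The closed sets
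\[
E_n=\{t\in J:\ |\partial_iF(y_m\mid t)|\ge\varepsilon\text{ for all }m\ge n\}
\]
cover $J$, so by Baire's theorem some $E_n$ contains an interval $[t_1,t_2]$
with $t_1<t_2$. The mean value theorem gives
$|F(y_m\mid t_2)-F(y_m\mid t_1)|\ge\varepsilon(t_2-t_1)$ for all $m\ge n$. This
is impossible, because any two distribution functions have the same tail limits.
\end{proof}

\begin{table}[t]
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\begin{center}
\small
\begin{tabular}{lll}
\toprule
\bf Task & \bf \citet{Chen2026a} & \bf This work\\
\midrule
Relate QPE to the score & first-order PDE, then mixed PDE & Lemma~\ref{lem:identity}\\
Obtain a linear relation & Peano--B\^ocher theorem, cited & proved in Step 1\\
First integration constant & conditional mean of the score, Stein's identity & tails of $aF+b$\\
Second integration constant & uniqueness lemma for the PDE & the same line\\
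Tail limit \eqref{eq:tail} & limits exchanged without proof & stated in (b), proved in (c)\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab:compare} compares the two arguments. The saving comes from
leaving the first constant of integration undetermined until both can be read
off from \eqref{eq:affine}. No expectation is taken, so we need neither
integrability of the score nor differentiation under an improper integral.

The causal conclusion of \citet{Chen2026a} uses only part (a), so the correction
does not affect it.

\begin{corollary}[Cause-Effect Identifiability]
Let the general assumptions hold with each variable in turn as the response and
the others as covariates. Suppose that all components of the QPE of $Y$ lie in
$\spn(\bphi)$ at all covariate values, and that for every other response some
Wronskian $W(s,\bet)$ is nonzero somewhere. Then $Y$ is the only variable whose
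QPE has this property.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) to each of the other responses.
\end{proof}

\section{Sharpness of the Hypotheses}
\label{sec:sharp}

\subsection{Counterexamples to the Printed Converse}

The first example has the ANM basis and a positive $C^\infty$ density. It
satisfies every printed hypothesis, as well as \eqref{eq:tail}, at every $x$,
and the conclusion fails at every $x$.

\begin{example}[Two Tails Moving Apart]
\label{ex:plateau}
Let $g(z)=z^2e^{-1/z}$ for $z>0$ and $g(z)=0$ for $z\le0$, and put
$A=\int_0^\infty e^{-g}$. Take $\bphi=(1)$, $X$ standard normal, and
\[
p(y\mid x)=\frac{\exp\big(-g(|y|-e^x)\big)}{2(e^x+A)}.
\]
Then (i), (ii), (iii), \eqref{eq:tail} and $W(s,\eta)\equiv0$ hold, but
$\psi\notin\spn(\bphi)$.
\end{example}

\begin{proof}
The function $g$ is $C^\infty$, with $g''(z)=(2+2/z+1/z^2)e^{-1/z}>0$ for $z>0$.
The density is constant in $y$ for $|y|<e^x$, so it is $C^\infty$, and so is
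$F=\frac12+\int_0^yp$. We compute
\[
\eta=-g''(|y|-e^x),\qquad s=-\sgn(y)\,e^x\,\eta .
\]
On each half-line $s$ is a constant multiple of $\eta$, and both vanish near
$y=0$. So $W(s,\eta)\equiv0$. Conditions (i) and (ii) hold because $\eta\ne0$
for $|y|>e^x$, and (iii) is clear. For $y>e^x$ we have
$1-F=\int_{y-e^x}^\infty e^{-g}\big/\big(2(e^x+A)\big)$, so
\[
\partial_xF=\frac{e^x}{e^x+A}\,(1-F)-e^xp\ \longrightarrow\ 0\qquad(y\to+\infty).
\]
With the symmetry of $p$, this gives \eqref{eq:tail}. For $|y|<e^x$, however,
$F=\frac12+y/(2(e^x+A))$, and $\psi=-\partial_xF/p=y\,e^x/(e^x+A)$ is not
constant in $y$.
\end{proof}

The second example shows that \eqref{eq:tail} cannot be dropped from
Theorem~\ref{thm:main}(b). Assuming it there excludes no case in which the
conclusion holds, since $\psi\in\spn(\bphi)$ and (iii) give
$\partial_iF=-p\,\psi\to0$. We use the following construction, proved in
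Appendix~\ref{app:proofs}.

\begin{lemma}[Prescribing the QPE at One Point]
\label{lem:realize}
For any positive $C^\infty$ density $q$ and any $C^\infty$ function $v$ on $\R$,
there is a positive bivariate density with $p_{X,Y},p_X,F\in C^\infty$ such that
$p=q$ and $\psi=v$ at $x=0$.
\end{lemma}

\begin{example}[Failure of the Tail Limit]
\label{ex:tail}
Take $q$ standard normal, $v=1/q$ and $\bphi=(1)$. At $x=0$ we have
$\partial_xF=h_0=-1$, so $s\equiv0$ by Lemma~\ref{lem:identity}, while
$\eta=-1$. Thus (ii$'$), (iii) and $W(s,\eta)\equiv0$ hold at $x=0$, but
$\psi=1/q$ is not constant.
\end{example}

\subsection{The Exact Condition for Smooth Models}

Call a smooth function \emph{flat} at a point if it vanishes there together with
all its derivatives. In a smooth model, both alternatives of (ii$'$) imply
\begin{itemize}
\item[\textbf{(ii$^*$)}] no function $\bc\cdot\bet$ with $\bc\ne0$ is flat at any $y$.
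\end{itemize}

\begin{theorem}[Optimal Nondegeneracy Condition]
\label{thm:sharp}
Let $\bphi$ be $C^\infty$.
\begin{itemize}
\item[\textup{\textbf{(a)}}] If $p_{\bX,Y}$ is $C^\infty$, then
Theorem~\ref{thm:main} holds with \textup{(ii$^*$)} in place of \textup{(ii$'$)}.
\item[\textup{\textbf{(b)}}] Let $q$ be a positive $C^\infty$ density that, in
the role of $p$, satisfies \textup{(iii)} but not \textup{(ii$^*$)}. Then there
is a smooth bivariate model in which, at $x=0$, we have $p=q$, \eqref{eq:tail}
and $W(s,\bet)\equiv0$, but $\psi\notin\spn(\bphi)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The printed conditions (i) and (ii)
depend only on $\bphi$ and $p(\cdot\mid\bx)$. Among conditions of this kind, and
given (iii) and \eqref{eq:tail}, (ii$^*$) is therefore the weakest that yields
the converse at $\bx$ for smooth models.

\section{Conclusion}

The Wronskian criterion for the QPE follows from the identity
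$(h_{\bc}'/p)'=s+\bc\cdot\bet$, Cramer's rule, and the fact that an affine
function vanishing at $0$ and $1$ is zero. The forward implication and the
resulting cause-effect identifiability hold as \citet{Chen2026a} state them. The
converse holds under their hypotheses, imposed at every $\bx$, for analytic
models. For smooth models it needs a stronger nondegeneracy condition, and
Theorem~\ref{thm:sharp} gives the exact one at a single $\bx$. We have not
addressed their separate results on Fisher information or on the dimension of
the unidentifiable set.

\appendix

\section{Discussion on the Wronskian Criterion}

\subsection{Proofs for Section~\ref{sec:sharp}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Put
\[
T_x(u)=x\,v(0)+\int_0^u\Big(1+\tfrac12\sin\big(2x\,v'(z)\big)\Big)\,dz .
\]
Since $\partial_uT_x\ge\frac12$, each $T_x$ is an increasing bijection of $\R$,
and $T_x^{-1}(y)$ is smooth in $(x,y)$. Let $Y=T_X(U)$, where $X$ is standard
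normal and $U$ is independent of $X$ with density $q$. If $G$ is the
distribution function of $q$, then $F(y\mid x)=G(T_x^{-1}(y))$ is smooth with
positive $y$-derivative, and $Q(\tau\mid x)=T_x(G^{-1}(\tau))$. At $x=0$ we have
$T_x(u)=u$ and $\partial_xT_x(u)=v(u)$, so $p=q$ and $\psi=v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(a)}]
We first show that if $\bm f:\R\to\R^n$ is smooth and $W(\bm f)\equiv0$, then
the vectors $\bm f(y),\bm f'(y),\dots$ span $\R^n$ at no $y$. Otherwise they
span $\R^n$ throughout an open interval $J$. Let $r\ge0$ be the largest integer
such that $\bm f,\dots,\bm f^{(r-1)}$ are independent somewhere in $J$. Then
$r<n$. On a subinterval where these vectors stay independent, $\bm f^{(r)}$ is a
combination of them with smooth coefficients. By differentiation, so is every
higher derivative. The span there has dimension $r<n$, a contradiction.

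Condition (ii$^*$) says that $\bet(y),\bet'(y),\dots$ span $\R^k$ at every $y$.
Taking $\bm f=\bet$ shows that (ii) holds. Taking $\bm f=(s,\bet)$ gives, at
each $y$, a nonzero vector orthogonal to all $\bm f^{(m)}(y)$. Its first entry
is nonzero by (ii$^*$), so we may write it as $(1,\bc(y))$. Thus
\eqref{eq:system} holds for every $m\ge0$ and every $y$. Near any point, some
$k$ of these equations form an invertible system, so $\bc(y)$ is smooth. As in
Step~1, $\bc'\cdot\bet^{(m)}=0$ for all $m$. Hence $\bc$ is constant and
$s+\bc\cdot\bet\equiv0$. Step~2 and the proof of Theorem~\ref{thm:main}(c) now
apply unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(b)}]
Let $G$ be the distribution function of $q$ and put $Dw=(w'/q)'$. Then
$\bet=D(q\bphi)$, and on any interval the solutions of $Dw=0$ are the functions
$aG+b$. For smooth $w$, Lemma~\ref{lem:realize} with $v=w/q$ gives a model with
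$\partial_xF=-w$ and $s=-Dw$ at $x=0$, by Lemma~\ref{lem:identity}. It therefore
suffices to find a smooth $w\notin\spn(q\bphi)$ that tends to $0$ in both tails
and has $W(Dw,\bet)\equiv0$.

Suppose first that some $\bc\cdot\bet$ with $\bc\ne0$ vanishes on an open
interval $J$. Every smooth $w$ with compact support in $J$ has
$W(Dw,\bet)\equiv0$: on $J$ the last $k$ columns are dependent, and off $J$ the
first column is zero. These functions form an infinite-dimensional space, so one
of them lies outside $\spn(q\bphi)$.

Suppose instead that no such combination vanishes on an interval. Choose
$\bc\ne0$ with $\bc\cdot\bet$ flat at some $y_0$, and put
$\sigma=\mathbf 1_{\{y>y_0\}}\,\bc\cdot\bet$. Then $\sigma$ is smooth and
$W(\sigma,\bet)\equiv0$. It vanishes on a half-line but not identically, so
$\sigma\notin\spn(\bet)$. Integrate twice to solve $Dw=\sigma$. To the left of
$y_0$ the function $w$ is affine in $G$, and to the right so is
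$w-q\,\bc\cdot\bphi$. By (iii), $w$ has finite limits in both tails, and we make
both zero by subtracting a suitable $aG+b$. Finally $w\notin\spn(q\bphi)$,
because $Dw=\sigma\notin\spn(\bet)$.
\end{proof}

\subsection{Related Works}

\paragraph{QPE and Causal Velocity}
The criterion and the formula $\psi=-\partial_iF/p$ are taken from
\citet{Chen2026a}. Lemma~\ref{lem:identity} is a rearrangement of their mixed
PDE, which is the $y$-derivative of the logarithmic continuity equation used by
\citet{Xi2025}. Weighting a difference of velocities by $p$ also appears inside
the uniqueness lemma of \citet{Chen2026a}. What we add is to use this weight from
the start and conclude from \eqref{eq:affine}, together with the treatment of
\eqref{eq:tail} and the results of Section~\ref{sec:sharp}. For ANMs, eliminating
the unknown coefficient by differentiating a ratio of second derivatives of the
log-density goes back to \citet{Hoyer2008}.

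\paragraph{Wronskians}
Step~1 is the textbook argument for the criterion of \citet{Bocher1901}; see
\citet{Bostan2010} for the history. Example~\ref{ex:plateau} realizes, in a
conditional density, the pair $y^2$, $y|y|$ of \citet{Peano1889} in the smooth
form due to \citet{Bocher1900}. Rank conditions on higher derivatives such as
(ii$^*$), and the fact that opens the proof of Theorem~\ref{thm:sharp}(a), go
back to \citet{Curtiss1908}. The use of Baire's theorem to make a pointwise bound
uniform on a subinterval is also standard.

\end{document}
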